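# The Stationary Distribution of Temporally Local Maximum Likelihood Estimators, with Application to the SIS Model

Claude

*Autonomous unpublished manuscript*

With geometric weights, a Temporally Local Maximum Likelihood (TLML) estimator has a stationary distribution instead of a limit. This paper asks whether that distribution has a density when the observations are counts. We define an index $\kappa$ from the model and the weights. At regular interior optima, an estimator of $K$ parameters has a joint density if $\kappa>K$, and is singular with Hausdorff dimension $\kappa$ if $\kappa<K$. The result holds for every discount rate, and allows for misspecification and stationary stochastic parameters. In curved models a density exists for all rates close to one. In the Susceptible-Infected-Susceptible (SIS) design of Gourieroux and Jasiak, there is a joint density at rate 0.9 and none at rate 0.1.

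**Keywords:** Local Maximum Likelihood, Rolling Estimator, Absolute Continuity, Entropy, Bernoulli Convolution, SIS Model.

## 1 Introduction

Gourieroux, Jasiak (2021), henceforth GJ, show that a TLML estimator with sufficiently local weights behaves as a stationary process. They simulate an SIS epidemic and plot "stationary densities" of the estimators for geometric rates $\rho=0.1$, $0.5$ and $0.9$. Their data take finitely many values, so it is not clear that such densities exist. Our objective is to determine when the estimator has one.

The simplest case suggests that the answer could be intractable. For fair coin tosses, the TLML estimator $(1-\rho)\sum_h\rho^hy_{T-h}$ is a Bernoulli convolution [see Kushkuley (2019) for this link]. It has a density for almost every $\rho>1/2$ [Solomyak (1995), Shmerkin (2014)], but not for every such $\rho$ [Erdős (1939)]. To our knowledge, it is still open whether it has one for all $\rho$ near 1. We show that this difficulty is confined to a frontier case, $\kappa=K$.

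The closest earlier results concern self-similar measures, which correspond to i.i.d. data.

- Hochman (2015) studies their dimension in $\mathbb R^d$, and Jordan, Rapaport (2021) treat ergodic data on the line.
- Their nonlinear images have polynomially decaying characteristic functions [Kaufman (1984); see Banaji, Yu (2026) for vector-valued maps]. This does not imply a density. Banaji, Yu (2025) obtain densities for arithmetic products when the dimension is large enough.
- The projection theorems of Algom, Rodriguez Hertz, Wang (2026) and Jin, Sahlsten (2026) use nonlinear, non-conformal or rotating contractions. Geometric discounting has none of these features.

Our criterion concerns the joint law of a vector-valued nonlinear statistic of ergodic data. It needs no separation or mixing condition, has no exceptional set of rates, and is sharp except for the equality case. We know of no such criterion in the literature, even for i.i.d. data.

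Section 2 sets out the model and defines $\kappa$. Section 3 states the general results, and Section 4 applies them to the SIS model. Section 5 gathers final remarks. Appendices 1 and 2 establish non-concentration and entropy lemmas, and Appendices 3 and 4 complete the proofs.

## 2 The Model and the Local Log-Likelihood

### 2.1 The model

The observations $y_t$, $t\in\mathbb Z$, take values in a finite set $\mathcal Y$ with at least two elements. The path $\underline\theta=(\theta_t)$ of the parameter is unobserved and may be constant.

**Assumption A.1: Stationarity.** The process $(y_t,\theta_t)$ is strictly stationary and ergodic.

**Assumption A.2: Positivity.** Given $\underline\theta$, $(y_t)$ is a Markov chain with transition probabilities $p(j|i;\theta_t)\ge\epsilon>0$.

The statistician uses a transition $l(j|i;\theta)$, which may differ from $p$.

**Assumption A.3: Analyticity.** The functions $\ell_{ij}(\theta)=\log l(j|i;\theta)$ are real analytic on a connected open set $\Theta\subset\mathbb R^K$.

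We write $H$ for Shannon entropy, $H_y=H(y_0|y_{-1},y_{-2},\dots)$ for the entropy rate, and $\chi=\log(1/\rho)$.

### 2.2 The TLML estimator

For weights $w(h)=\rho^h$, $0<\rho<1$, the stationary (or "virtual") estimator $\theta^*$ of GJ at date 0 is a measurable maximizer of

$$\Lambda(\theta)=\sum_{h\ge0}\rho^h\,\ell_{y_{-h-1},y_{-h}}(\theta).\tag{2.1}$$

We identify functions that differ by a constant, and fix a Euclidean norm on the span of the $\ell_{ij}$. Changing one observation $y_{-h}$, $h\ge1$, changes $\Lambda$ by $\rho^{h-1}u$, where $u$ belongs to

$$\Delta=\{\ell_{jk}-\ell_{j'k}+\rho(\ell_{ij}-\ell_{ij'}):\ i,j,j',k\in\mathcal Y\}.\tag{2.2}$$

Let $U=U_\rho$ be the span of $\Delta$. Let $\Lambda^o(k)$ be the value of $\Lambda$ when $y_0=k$ and all earlier observations equal a fixed state. Then

$$X=\Lambda-\Lambda^o(y_0)=\sum_{h\ge0}\rho^hD_h,\qquad D_h=\ell_{y_{-h-1},y_{-h}}-\Lambda^o(y_{-h})+\rho\Lambda^o(y_{-h-1}),$$

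and both $X$ and the $D_h$ lie in $U$.

We call the optimum *regular* if $\theta^*\in\Theta$, the Hessian of $\Lambda$ at $\theta^*$ is invertible, and $u\mapsto\nabla u(\theta^*)$ maps $U$ onto $\mathbb R^K$. The object of interest is

$$\nu(A)=\mathbb P(\theta^*\in A,\ \theta^*\text{ regular}).$$

### 2.3 Ranks and dimensions

For a subspace $W\subset U$, let $\pi_W$ be the orthogonal projection onto $W^\perp$. We attach two numbers to $W$.

i) The rank $r(W)$ is the maximum over $\theta$ of $\dim\{\nabla u(\theta):u\in W\}$.

ii) The dimension $d(W)$ is that of the law of $\pi_WX$.

Here we use Theorem 2.8 of Feng, Hu (2009). It implies that the law $\mu$ of any linear image of $X$ is exact dimensional: as $t\to0$, $\log\mu(B(x,t))/\log t$ tends $\mu$-a.e. to a constant, which is at most $H_y/\chi$. This constant is also the Hausdorff dimension and the entropy dimension of $\mu$. We define

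$$\kappa=\min\{r(W)+d(W):\ W\subset U,\ r(W)<K\}.\tag{2.3}$$

The minimum is attained because $r$ and $d$ are lower semicontinuous (see Lemma 2 for $d$).

## 3 Distribution of the TLML Estimator Under Stationarity

### 3.1 The Frontier Between Density and Singularity

Locally, $\theta^*$ can be computed from $\pi_WX$ and $r(W)$ further real numbers. Each subspace therefore bounds the dimension of its law, as in the Brascamp–Lieb conditions of Bennett et al. (2008). The main result says that there is no other obstruction.

**Proposition 1:** Let A.1–A.3 hold and $0<\rho<1$.

i) If $\kappa>K$, then $\nu$ is absolutely continuous on $\mathbb R^K$.

ii) If $\kappa\le K$, then $\nu$ is carried by a set of Hausdorff dimension at most $\kappa$, and gives no mass to sets of smaller dimension. In particular, $\nu$ is singular if $\kappa<K$.

**Proof:** See Appendix 3.

Taking $W=\{0\}$ gives a simple consequence.

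**Corollary 1:** If $\rho<\exp(-H_y/K)$, then $\nu$ is singular.

**Example 1: Coin tossing.** Here $K=\dim U=1$, so $\kappa\le1$. Bernoulli convolutions of full dimension lie exactly on the frontier. More generally, $\kappa\le K$ whenever a hyperplane of $U$ has rank less than $K$.

**Example 2: A curved trinomial.** Take i.i.d. observations with probabilities $(2+\theta)/4$, $(1-\theta)/2$, $\theta/4$, and $\rho<1/2$. Then $X$ lies on a totally disconnected Sierpiński gasket and $\kappa=d(\{0\})=H_y/\chi$. For $e^{-H_y}<\rho<1/2$, the sufficient statistic is singular, while $\nu$ has a density.

### 3.2 Rates Close to One

In the spirit of Efron (1975), call the model *curved* if $\dim U_\rho=\dim U_1>0$ for $\rho$ near 1 and every hyperplane of $U_1$ has rank $K$. For an i.i.d. model with $K=1$, this only excludes one-parameter exponential families.

**Proposition 2:** In a curved model satisfying A.1–A.3, there is $\rho_0<1$ such that $\nu$ is absolutely continuous for every $\rho\in(\rho_0,1)$.

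**Proof:** See Appendix 4.

## 4 An Illustration

### 4.1 The Stochastic SIS Model

Let $y_t$ be the number of infected in a population of size $\bar n\ge4$. We use the chain $N_2^+$ of GJ, on $\mathcal Y=\{2,\dots,\bar n\}$. From a state $i<\bar n$, the next state has distribution

$$\mathcal B^+(\bar n-i,\,a_ti/\bar n)*\mathcal B^+(i,\,b_t),$$

where $\mathcal B^+$ is the binomial conditioned to be positive, $a_t$ is the contagion rate and $1-b_t$ the recovery rate. The first factor is undefined at $i=\bar n$, where we use $\mathcal B(\bar n,b_t)$ conditioned to be at least 2. We assume A.1 and that $(a_t,b_t)$ stays in a compact subset of $(0,1)^2$, so that A.2 holds.

The Poisson TLML estimator of $\theta=(a,b)$ maximizes (2.1) over $[0,1]^2$, with $\Theta=(0,1)^2$ and

$$\ell_{ij}=j\log\lambda_i-\lambda_i,\qquad\lambda_i=i\{a(1-i/\bar n)+b\}.$$

The functions $\log\lambda_i$, $a$ and $b$ are linearly independent modulo constants. We write their combinations as

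$$u=\sum_iA_i\log\lambda_i-B_1(a+b)+B_2\,a/\bar n.$$

Let $W_0=\{u:\sum_i A_i=B_1=B_2=0\}$. Its elements depend only on $a/b$, so $r(W_0)=1$.

**Proposition 3:** Almost surely, every interior optimum is regular, and interior optima have positive probability. The model is curved, and

$$\kappa=\min\{d(\{0\}),\ 1+d(W_0)\}.\tag{4.1}$$

**Proof:** The elements of $\Delta$ have $B_1=j-j'$, $B_2=j^2-j'^2$ and $\sum A_i=\rho B_1$. Varying $k$ in (2.2) generates $W_0$. Hence $U=\{\sum A_i=\rho B_1\}$ has dimension $\bar n$ for all $\rho\le1$, and $W_0$ has codimension 2 in $U$.

The Hessian of $\Lambda$ is negative definite once the past contains two different states. The functions $a$ and $\log(\lambda_2/\lambda_{\bar n})$ lie in $U$ and have independent gradients everywhere. This proves regularity.

If $y_0=y_{-1}=2$ and all earlier counts equal $\bar n$, the optimum is $a=1-\rho$, $b=\rho+2(1-\rho)/\bar n$. It is interior, and remains so for nearby paths, which have positive probability.

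Next, let $u,u'\in U$ be linearly independent with everywhere collinear gradients. Letting $\theta$ tend to infinity along rays shows that their linear parts are proportional. After a change of basis, $u'$ has no linear part, so $u'\in W_0$. Then $u$ is also a function of $a/b$. Euler's relation $a\,\partial_au+b\,\partial_bu=0$ gives $u\in W_0$.

Thus a subspace of rank less than 2 is a line or is contained in $W_0$. None is a hyperplane. Formula (4.1) follows, since $1+d(W)\ge d(\{0\})$ for a line $W$. QED

In particular, Proposition 2 gives a density for all rates near 1.

### 4.2 The Frontier at Rational Rates

For an odd prime $p$, set

$$H_p=H(y_0\bmod p\mid y_{-1},y_{-2},\dots),\qquad H_p^*=\min_\phi H(\phi(y_0)\bmod p\mid y_{-1},y_{-2},\dots),$$

where $\phi(y)=\alpha_1y+\alpha_2y^2$ and $(\alpha_1,\alpha_2)\ne0$ modulo $p$. Each such $\phi$ is at most two-to-one modulo $p$.

**Proposition 4:** Let $\rho$ be rational, and let the odd prime $p$ divide its reduced denominator. Then either $\kappa>2$, or $\kappa\ge\min\{H_p/\chi,\ 1+H_p^*/\chi\}$.

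**Proof:** See Appendix 4.

This locates the frontier exactly on a dense set of rates.

**Corollary 2:** Suppose that $H_y\ge\log4$ and that the denominator of $\rho$ has a prime factor $p\ge\bar n$. Then $\nu$ has a density if $\rho>e^{-H_y/2}$. It is singular, of dimension exactly $H_y/\chi$, if $\rho<e^{-H_y/2}$.

**Proof:** Here $H_p=H_y$ and $H_p^*\ge H_y-\log2\ge H_y/2$. Apply Propositions 1 and 4, together with $\kappa\le H_y/\chi$. QED

### 4.3 The Design of GJ

**Corollary 3:** Let $\bar n=5000$, $a_t=0.2$ and $1-b_t=0.196$.

i) For $\rho=0.9$, $\nu$ has a density. On the event of an interior optimum, so do $\hat a$ and the reproductive number $\hat a+\hat b$.

ii) For $\rho=0.1$, the law of $(\hat a,\hat b)$ is carried by a set of dimension at most $1.85$.

**Proof:** i) Take $p=5$. We claim that, given $y_{-1}=i$, any two residue classes have total probability at most $0.91$.

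For $\mathcal B(3,0.804)$ this probability is below $0.9$. Adding independent variables cannot increase the bound, and for $i\ge3$ the truncation divides it by at least $0.992$. For $i=2$, the values $2,3,4$ have probabilities approximately $0.267$, $0.600$ and $0.116$, each above $0.1$. This proves the claim.

Hence $H_5$ and $H_5^*$ are at least the entropy of $(0.91,0.09)$, which exceeds $0.30$, whereas $2\chi<0.22$. Therefore $\kappa>2$.

ii) Conditioning a binomial of mean $\mu$ to be positive gives a mean and a variance at most $\mu/(1-e^{-\mu})\le\mu+1$. Given $y_{-1}=i$, the mean and variance of $y_0$ are thus at most $1.004\,i-0.00004\,i^2+2$. This bound also holds at $i=\bar n$.

Stationarity and Jensen's inequality give $\mathbb Ey_0\le280$, so the mean conditional variance is below $284$. An integer variable of variance $v$ has entropy at most $\frac12\log\{2\pi e(v+1/12)\}$. Hence $H_y<4.25$ and $\kappa<1.85$. The boundary of the square has dimension 1. QED

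## 5 Concluding Remarks

A rolling estimator of $K$ parameters can have a joint density only if the data supply entropy at a rate of at least $K\log(1/\rho)$. The other terms of (2.3) account for entropy that affects only some combinations of the parameters. When all these requirements hold strictly, nonlinearity removes the arithmetic obstructions met by linear smoothers.

We have not decided absolute continuity when $\kappa=K$, a case that contains the Bernoulli convolution problem. In the design of GJ, our bounds do not decide the rate $0.5$. Joint singularity at the rate $0.1$ does not exclude marginal densities.

## Appendix 1: Non-Concentration

Below, $C$ and $c$ are positive constants that may change from line to line. For a sum $Z=\sum_{h\ge0}\rho^hz_h$ we write $Z=Z_n+\rho^nZ^{(n)}$, where $Z_n$ consists of the first $n$ terms.

The *triple at $s$* is $(y_{-s-1},y_{-s-2},y_{-s-3})$. Given a set $S$ of integers with gaps at least 4, call an observation *outer* if it belongs to no triple at a point of $S$. Assumption A.2 gives the following property.

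**(T)** Given $\underline\theta$ and the outer observations, the triples are independent, and each of their values has probability at least $\epsilon^4$. The triple at $s\ge0$ enters $X$ only through $D_s,\dots,D_{s+3}$. For each $u\in\Delta$, two of its values give contributions that differ by $\rho^{s+1}u$.

Results like the next one are known for self-similar measures [Kleinbock, Lindenstrauss, Weiss (2004), Banaji, Yu (2026)].

**Lemma 1:** i) There are $C,\beta>0$ such that, for all unit $v\in U$ and all $x,t,n$,
$$\mathbb P(|v'X^{(n)}-x|\le t\mid y_0,\dots,y_{-n})\le Ct^\beta.$$
In particular, $d(W)>0$ for $W\ne U$.

ii) Let $\mathcal V$ be a finite-dimensional space of functions analytic near a closed ball $Q\subset U$. There are $C,\beta>0$ such that $\mathbb P(X\in Q,\ |f(X)|\le t\sup_Q|f|)\le Ct^\beta$ for all nonzero $f\in\mathcal V$ and all $t>0$.

**Proof:** i) Apply (T) with $S=\{n,n+L,n+2L,\dots\}$. Conditionally, $v'X^{(n)}$ is a constant plus $\sum_k\rho^{kL}V_k$, with independent $V_k$ bounded by $C$. Each $V_k$ has two values at distance at least $c$, both of probability at least $\epsilon^4$.

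Choose $L$ so that the terms after the $k$-th total less than $c\rho^{kL}/8$. As long as $t<c\rho^{kL}/8$, one of these two values rules out the event, whatever the previous terms. Each such $k$ contributes a factor $1-\epsilon^4$, and their number is of order $\log(1/t)$.

ii) Normalize $\sup_Q|f|=1$. By analyticity and compactness, there are $k$ and $c$, independent of $f$, such that at every point of $Q$ some derivative of order at most $k$ exceeds $c$ in modulus.

Compare the derivatives of order $j$ with $t^{4^{-j}}$. If $t$ is small and $|f(X)|\le t$, then some derivative $g$ of order less than $k$ satisfies $|g(X)|\le s^4$ and $|\nabla g(X)|>s$, with $s=t^{4^{-j}}$ for some $1\le j\le k$.

Fix $g$ and $s$, and condition on $y_0,\dots,y_{-n}$ with $\rho^n\asymp s^2$. By Taylor's formula, two possible values $x,\tilde x\in Q$ of $X$ satisfying these inequalities have $|\nabla g(x)'(\tilde x-x)|\le Cs^4$. Thus $X^{(n)}$ is confined to a slab of width $Cs$, and i) applies. QED

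## Appendix 2: Entropy

### a) Setting

Let $(g_h)_{h\in\mathbb Z}$ be a finite-valued process, possibly constant, such that $(y_{-h},g_h)$ is stationary and ergodic, with shift $T$. Put
$$\mathcal G=\sigma(g_h,h\in\mathbb Z),\qquad\mathcal F_n=\mathcal G\vee\sigma(y_{-h},h\le n).$$
The chain rule and martingale convergence give

$$H(y_{-1},\dots,y_{-n}|\mathcal G)-H(y_{-1},\dots,y_{-n}|\mathcal F_0)=o(n).\tag{a.1}$$

Let $Z=\sum_{h\ge0}\rho^hz_h$, where $z_h$ is a fixed vector function of $(y_{-h},y_{-h-1},g_h)$. Let $[Z]_n$ be the dyadic cube containing $Z$ whose side lies in $[\rho^n,2\rho^n)$. Its entropy changes by $O(1)$ under isometries and under perturbations of $Z$ of size $O(\rho^n)$.

Let $f_n(Z)$ be the random entropy of the conditional law of $[Z]_n$ given $\mathcal F_0$, and let $e_n(Z)=\mathbb Ef_n(Z)$. Given $\mathcal F_j$, the cube $[Z]_j$ has boundedly many values. Conditioning reduces entropy, so under the conditional law given any $\mathcal A\subset\mathcal F_j$,

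$$H([Z]_{j+m}\mid[Z]_j)\ge\mathbb E[f_m(Z)\circ T^j|\mathcal A]-C.\tag{a.2}$$

The constant is uniform over the sums $MZ$, for $M$ in a bounded set of matrices.

**Lemma 2:** i) The limit $\delta(Z)=\lim e_n(Z)/(n\chi)$ exists, and $M\mapsto\delta(MZ)$ is lower semicontinuous. If $M_n\to M$ along a subsequence, then $\liminf e_n(M_nZ)/(n\chi)\ge\delta(MZ)$ along it.

ii) For $M$ ranging over a compact set, $\inf_Mf_n(MZ)\ge n\chi\min_M\delta(MZ)-o(n)$, where the remainder is $o(n)$ in $L^1$.

**Proof:** By (a.2), $e_n-C$ is superadditive, so $\chi\delta=\sup_m(e_m-C)/m$. Moreover $e_m(M'Z)\ge e_m(MZ)-C$ if $\|M'-M\|\le\rho^m$. This gives i).

For ii), fix $m$ and sum (a.2) over $0\le j\le n-m$, with $\mathcal A=\mathcal F_0$:
$$m\,f_n(MZ)\ge\sum_j\big(\mathbb E[f_m(MZ)\circ T^j|\mathcal F_0]-C\big).$$
On the right, replace $M$ by a point of a finite $\rho^m$-net and apply the mean ergodic theorem. Then let $m\to\infty$ and use i). QED

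When $g$ is constant, (a.1) shows that $\delta(\pi_WX)=d(W)$.

### b) Saturation

The next lemma is a version of Theorem 1.5 of Hochman (2015) for ergodic data with side information. We prove it directly, since the independence assumed there is not available.

**Lemma 3:** There is a subspace $V$ such that $\delta(\pi_VZ)\le\delta(Z)-\dim V$ and, for every integer $q\ge2$,
$$H([\pi_VZ_n]_{qn}|\mathcal F_0)\le n\chi\,\delta(\pi_VZ)+o(n).$$

**Proof:** Take $V$ of maximal dimension satisfying the first inequality, and replace $Z$ by $\pi_VZ$ in $V^\perp$. There is nothing to prove if $V^\perp=\{0\}$. Otherwise, by maximality,
$$\gamma=1+\min_{|v|=1}\delta(\pi_{\mathbb Rv}Z)-\delta(Z)>0.$$

Put $N=qn$, $A=Z_n$, $R=Z_N-Z_n$ and $\mathcal A_j=\mathcal F_0\vee\sigma([A]_j)\subset\mathcal F_n$. If the conclusion fails, then $H([A]_N|\mathcal A_n)\ge cn$ along a subsequence. Fix a large $m$, and draw $j$ uniformly in $[n+3m,N-4m]$. The constants below do not depend on $m$ or $n$.

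*Step 1: Near independence.* The mutual information satisfies
$$I(A;[Z_N]_N|\mathcal A_n)\le(e_N-e_n)-e_{N-n}+C=o(n).$$
By (a.1), we also have
$$I(A;R|\mathcal A_n)\le C+I(y_{-1},\dots,y_{-n};\,y_{-n-1},\dots,y_{-N}|\mathcal F_0)=o(n).$$
By the chain rule, the means over $j$ of $I([A]_{j+4m};[Z_N]_N|\mathcal A_j)$ and $I([A]_{j+4m};R|\mathcal A_j)$ tend to 0.

We apply Pinsker's inequality. With probability tending to 1, the conditional laws of both pairs given $\mathcal A_j$ are within $\rho^{4m}$, in total variation, of the products of their marginals.

*Step 2: Variance.* Let $\xi=\rho^{-j}(A-\mathbb E[A|\mathcal A_j])$. This vector is bounded. Let $\Sigma$ be its conditional covariance.

For fixed $m_0$, the conditional law of $[A]_{j+m_0}$ given $\mathcal A_j$ has entropy at most $Cm_0$, and mean entropy at least $cm_0-o(1)$. By Chebyshev's inequality, that entropy is at most $C$ when $\operatorname{tr}\Sigma\le\rho^{3m_0}$.

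Take $m_0$ large, independently of $m$. Then, with probability at least $c$, $\Sigma$ has a unit eigenvector $v$ with eigenvalue at least $c$. Call an outcome *good* if this holds together with Step 1.

*Step 3: Flatness.* We work under the conditional law given $\mathcal A_j$, at a good outcome. The vector $Y=\rho^{-j}Z_N-\xi$ is then a function of $R$. Let $\zeta$ be independent, with a fixed smooth compactly supported density.

For measurable $|u|\le1$, set $\phi(x)=\mathbb Eu(x+\rho^{-2m}\zeta)$. Then $\phi$ and its gradient are bounded, and its Hessian is $O(\rho^{4m})$.

Up to $O(\rho^{4m})$, $\xi$ is a function of $[A]_{j+4m}$ and $Y+\xi$ is a function of $[Z_N]_N$. Since $\mathbb E\xi=0$, the first near independence gives
$$\mathbb E[(v'\xi)\,\phi(Y+\xi)]=O(\rho^{4m}).$$
Taylor's formula and the second near independence give
$$\mathbb E[(v'\xi)\,\phi(Y+\xi)]=(\Sigma v)'\,\mathbb E\nabla\phi(Y)+O(\rho^{4m}).$$
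As $u$ is arbitrary, the derivative in direction $v$ of the density of $Y+\rho^{-2m}\zeta$ has $L^1$ norm $O(\rho^{4m})$.

*Step 4: Entropy gain.* Let $i=j-3m\ge n$, and let $\tau$ be independent and uniform on $[0,1]$. The vector $Z^\circ=\rho^j(Y+\rho^{-2m}\zeta)$ is within $C\rho^{i+m}$ of $Z$. By Step 3, its law is within $C\rho^m$ of that of $Z^\circ+\rho^i\tau v$ in total variation.

Such a change alters $H([\cdot]_{i+m}|[\cdot]_i)$ by at most $Cm\rho^m+\log2$, as is seen by writing both laws as mixtures with a common component. Therefore

$$\begin{aligned}H([Z]_{i+m}\mid[Z]_i)&\ge H([Z+\rho^i\tau v]_{i+m}\mid[Z+\rho^i\tau v]_i)-C\\&\ge m\chi+\mathbb E\big[\inf_{|w|=1}f_m(\pi_{\mathbb Rw}Z)\circ T^i\,\big|\,\mathcal A_j\big]-C.\end{aligned}$$

For the second line, condition further on $\mathcal F_i$. The cube of $Z+\rho^i\tau v$ determines $[\pi_{\mathbb Rv}Z]_{i+m}$ up to boundedly many choices, and given $Z$ it still has entropy at least $m\chi-C$.

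At the other outcomes we use (a.2). Average over outcomes and over $j$, apply Lemma 2 ii), and let $n\to\infty$. The left side is at most the mean of $e_{i+m}-e_i$, which tends to $m\chi\delta(Z)$. We obtain
$$m\chi\,\delta(Z)\ge m\chi\,(\delta(Z)+c\gamma)-o(m),$$
which is false for large $m$. QED

### c) The derivative of the estimator

By the implicit function theorem, the regular pairs $(X,\theta^*)$ are covered by the graphs of countably many analytic submersions $F$, each defined near a closed ball $Q\subset U$. We call them *branches*.

The derivative $P(x)=dF(x)$ sends $u$ to $\nabla u(F(x))$ multiplied by an invertible matrix. Since $F$ is open and $\Theta$ is connected, the maximal rank of $P(x)|_W$ on $Q$ is $r(W)$.

**Lemma 4:** Let the $z_h$ lie in $U$. For almost every $x\in Q$ under the law of $X$,
$$\delta(P(x)Z)\ge\min_{W\subset U}\{r(W)+\delta(\pi_WZ)\}.$$

**Proof:** Let $\mathcal D_n$ be the set of differences between possible values of $Z_n$. Its subsets span at most $C^n$ subspaces.

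Let $N_k(x,W)$ be the sum of the squared minors of order $k$ of $P(x)(\mathrm{Id}-\pi_W)$. These functions of $x$ lie in a fixed finite-dimensional space. By Lemma 1 ii) and Borel–Cantelli, there is $C_1$ such that, for almost every $x$ and all large $n$,
$$N_k(x,W)\ge\rho^{C_1n}\sup_QN_k(\cdot,W)\tag{a.3}$$
for all these subspaces and all $k\le K$.

Fix such an $x$, and put $P=P(x)$. Apply Lemma 3 to $PZ$, and let $k=\dim V$. If $k=K$, take $W=U$. Otherwise choose $q>C_1+\dim U$.

Among the $u\in\mathcal D_n$ with $|\pi_VPu|\le2\sqrt K\rho^{qn}$, select vectors successively, each farther than $\rho^n$ from the span of the previous ones, for as long as possible. Let $W_n$ be their span. Then $[\pi_VPZ_n]_{qn}$ determines $\pi_{W_n}Z_n$ to within $\rho^n$, so
$$e_n(\pi_{W_n}Z)\le n\chi(\delta(PZ)-k)+o(n).$$

By Cramer's rule, unit vectors of $W_n$ have coordinates $O(\rho^{-n\dim U})$ in the selected basis. Hence $P|_{W_n}$ is within $C\rho^{(q-\dim U)n}$ of a map of rank at most $k$. By (a.3), $\sup_QN_{k+1}(\cdot,W_n)\to0$.

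A limit point $W$ of $(W_n)$ therefore has $r(W)\le k$. Lemma 2 i) gives $\delta(\pi_WZ)\le\delta(PZ)-k$. QED

## Appendix 3: Proof of Proposition 1

It suffices to treat the law of $F(X)$ on $\{X\in Q\}$, for one branch $F$.

### a) From entropy to the mass of balls

The following lemma is in the spirit of the local entropy averages of Hochman, Shmerkin (2012).

Fix a sum $Z$ in $U$, a linear map $P_0:U\to\mathbb R^K$, an exponent $\alpha\in(0,K]$ and a small $\eta>0$. Put $\eta'=2(K+1)\eta$. For a block length $m$, call the lag $h$ *heavy* if the realized cube $[P_0Z^{(h)}_m]_m$ has conditional probability, given $\mathcal F_h$, greater than $\rho^{(\alpha-\eta)m}$.

**Lemma 5:** The following holds for all large $m$, and all $n$ and $J$. Let $\lambda$ be a measure of mass at most 1. Let $\Phi$ satisfy $\|d\Phi-P_0\|\le\rho^m$ on a closed ball containing every $Z_h$, $h\ge n$. Suppose that both are $\mathcal F_n$-measurable. Given $\mathcal F_n$, the probability is at most $2^{-J}$ that both of the following occur:

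- at most $\eta J$ of the lags $n+km$, $0\le k<J$, are heavy;
- $\lambda(B(\Phi(Z),\rho^{n+Jm}))>\rho^{(\alpha-\eta')Jm}$.

**Proof:** Let $O_k=B(\Phi(Z_{n+km}),C_0\rho^{n+km})$. For a large $C_0$ independent of $m$, these balls are nested and $O_J\supset B(\Phi(Z),\rho^{n+Jm})$.

Put $h=n+km$. Given $\mathcal F_h$, a fixed point can lie in $O_{k+1}$ only if $P_0Z_m^{(h)}$ falls in one of $C$ cubes. By Fubini's theorem,
$$\mathbb E[\lambda(O_{k+1})1_{h\text{ not heavy}}|\mathcal F_h]\le C\rho^{(\alpha-\eta)m}\lambda(O_k).$$
Call step $k$ a failure if $h$ is not heavy and $\lambda(O_{k+1})>\rho^{(\alpha-2\eta)m}\lambda(O_k)$. Its conditional probability is at most $C\rho^{\eta m}$. The probability of at least $\eta J$ failures is thus at most $2^J(C\rho^{\eta m})^{\eta J}\le2^{-J}$.

With fewer failures and at most $\eta J$ heavy lags, $\lambda(O_J)\le\rho^{(\alpha-2\eta)(1-2\eta)Jm}\le\rho^{(\alpha-\eta')Jm}$. QED

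**Localization.** Suppose that, for almost every $x\in Q$, the choice $P_0=P(x)$ gives $\mathbb P(0\text{ is heavy})\to0$ as $m\to\infty$. Choose $m$ so that this probability is below $\eta$ and Lemma 5 applies.

Almost every path with $X\in Q$ then lies in a cylinder $\Gamma$, fixing finitely many observations, with the following property. On $\Gamma$, $X$ and all $X_h$ beyond a fixed index stay in a ball inside $Q$ where $\|P(\cdot)-P_0\|\le\rho^m$. There are countably many cylinders, so we may treat each separately, with its own $P_0$ and $m$.

By the ergodic theorem, almost surely some residue class modulo $m$ has a limiting frequency of heavy lags below $\eta$.

### b) The case $\kappa\le K$

*Upper bound.* Let $W$ attain (2.3). By Lemma 1 ii), $P(X)|_W$ almost surely has rank $r(W)$. Near such a point, the constant rank theorem expresses $F(x)$ as a smooth function of $\pi_Wx$ and $r(W)$ further coordinates. As $\pi_WX$ is carried by a set of dimension $d(W)$, $F(X)$ is carried by a set of dimension at most $\kappa$.

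*Lower bound.* Assume $\kappa>0$. Take $g$ constant, $Z=X$ and $\alpha=\kappa$. By Lemma 4, $P_0X$ has exact dimension at least $\kappa$.

The log-ratio of the conditional to the unconditional probability of $[P_0X_m]_m$ has mean $o(m)$ by (a.1), and its negative part has mean at most 1. Hence $\mathbb P(0\text{ is heavy})\to0$, and we may localize.

Apply Lemma 5 and Borel–Cantelli in each residue class, with $\Phi=F$ and with $\lambda$ the law of $F(X)$ on $\{X\in Q\}$. The lower local dimension of $\lambda$ is almost everywhere at least $\kappa-\eta'$. Letting $\eta\to0$ proves ii).

### c) The case $\kappa>K$

Following Shmerkin (2014), we separate a part of full dimension from a part with a decaying characteristic function. As in Saglietti, Shmerkin, Solomyak (2018), they are independent only after conditioning.

*Step 1: Splitting.* Let $S\subset\mathbb Z$ be a stationary renewal set with equally likely gaps $L$ and $L+1$, independent of $(y,\underline\theta)$. Put $\epsilon_1=\epsilon^4|\mathcal Y|^3<1$.

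By (T), each triple can be generated in two stages. First draw a label in $\mathcal Y^3$, with a law depending on $\underline\theta$ and the outer observations. Then keep it with probability $1-\epsilon_1$, and otherwise replace it by a uniform draw.

Let $g_h$ record whether $h\in S+\{0,1,2,3\}$. For $h\in S$, let it also record the label and $y_{-h},y_{-h-4}$. The process $(y_{-h},g_h)$ is ergodic, being a factor of the product of an ergodic and a mixing process. Given $\mathcal G$, the triples are independent of one another and of the outer observations, and each value still has probability at least $\epsilon^4$.

Write $X=X'+X''$, where $X''$ collects the terms with $h\in S+\{0,1,2,3\}$. Given any $\mathcal F_n$, $X'$ and $X''$ are independent.

The process $g$ has entropy rate at most $C/L$, so Pinsker's formula gives $H(y_{-1}|\mathcal F_0)\ge H_y-C/L$. Also $H(X''_n|\mathcal F_0)\le C(n/L+1)$. Therefore $\delta(\pi_WX')\ge d(W)-C/L$ for all $W$.

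Fix $L$ with $C/L<\kappa-K$. Lemma 4 then gives
$$\delta(P(x)X')=K\quad\text{for almost every }x\in Q.\tag{a.4}$$

*Step 2: Fourier decay.* Let $\lambda''$ be the law of $P(X_n)X''^{(n)}$ given $\mathcal F_n$. We claim that there are $\sigma,c>0$ with the following property. For $A\ge1$ and $n\ge N$, on $\{X,X_n\in Q\}$ and outside an event of probability at most $C_Ae^{-cN}$,
$$|\widehat{\lambda''}(\omega)|\le C_A\,\rho^{\sigma N}\quad\text{whenever }A^{-1}\le\rho^N|\omega|\le A.\tag{a.5}$$

We use the counting argument of Erdős (1940) and Kahane (1971). Put $\zeta=P(X_n)'\omega$, so that $|\zeta|\asymp\rho^{-N}$. Identify $\zeta$ with the vector of its scalar products with a basis of $U$ taken from $\Delta$.

Let $h_1<\dots<h_k$ be the points of $S+1-n$ in $[1,N]$, and let $z_i$ be an integer vector nearest to $\rho^{h_i}\zeta$. Call $i$ *far* if $|\rho^{h_i}\zeta-z_i|_\infty\ge\rho^{L+1}/4$. Each far index contributes a factor of modulus at most $1-c$ to $\widehat{\lambda''}(\omega)$. For any fixed $\tau>0$, (a.5) therefore holds, with some $\sigma(\tau)>0$, when more than $\tau k$ indices are far.

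Consider the other $\zeta$. There are at most $C_A$ choices for $z_k$. Given $z_{i+1}$, there are at most $C$ choices for $z_i$, and only one if neither $i$ nor $i+1$ is far. These $\zeta$ thus lie in $C_Ae^{o_\tau(1)N}$ balls of bounded radius, where $o_\tau(1)\to0$ with $\tau$. The balls depend on $S$ but not on $X$.

Suppose that such a ball contains $P(X_n)'\omega$, and let $w$ be the unit direction of its centre. Then $w$ is within $C_A\rho^N$ of the row space of $P(X)$. The Gram determinant $G_w(X)$ of $w$ and the rows of $P(X)$ is therefore at most $C_A\rho^{2N}$.

No $G_w$ vanishes identically, since the hyperplane $w^\perp$ would then have rank $K-1$, forcing $\kappa\le K$. By compactness, $\sup_QG_w\ge c$ for all unit $w$. Lemma 1 ii) bounds the probability for each ball by $C_A\rho^{2\beta N}$. A union bound with $\tau$ small proves the claim.

*Step 3: Conclusion.* Take $Z=X'$, $\alpha=K$, and $\eta$ such that $\eta'\le\sigma$. By (a.4), $[P_0X'_m]_m$ has conditional entropy $Km\chi-o(m)$, while it has at most $C\rho^{-Km}$ values. Hence $\mathbb P(0\text{ is heavy})\to0$, and we may localize to a cylinder $\Gamma$.

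For $0\le k_0<m$ and $J_0\ge1$, let $\Omega$ be the event that, for all $J\ge J_0$, at most $\eta J$ of the lags $k_0+km$, $2J\le k<3J$, are heavy. These countably many events cover almost every path. Each depends only on $\mathcal G$ and the outer observations. It suffices to show that the law $\mu$ of $F(X)$ on $\Gamma\cap\Omega$ has a density.

We estimate Littlewood–Paley pieces in $L^1$ after linearization, a device also used by Algom, Rodriguez Hertz, Wang (2026) and Jin, Sahlsten (2026). Let $\hat\varphi$ be smooth, compactly supported and equal to 1 near 0. Put $\varphi_t(z)=t^{-K}\varphi(z/t)$ and $\psi=\varphi_{\rho^m}-\varphi$, so that $\hat\psi$ is supported in an annulus.

Let $n=k_0+2Jm$ and $N=Jm$. As $J\to\infty$, the functions $\mu*\varphi_{\rho^{n+N}}$ converge weakly to $\mu$, with increments $\mu*\psi_{\rho^{n+N}}$. We show that the $L^1$ norms of these increments are summable.

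Since $F(X)=F(X_n)+\rho^nP(X_n)X^{(n)}+O(\rho^{2n})$, conditioning on $\mathcal F_n$ and rescaling give, for large $J$,
$$\|\mu*\psi_{\rho^{n+N}}\|_1\le C\rho^N+\mathbb E\big[1_\Gamma\,\|\lambda'*\lambda''*\psi_{\rho^N}\|_1\big].$$
Here $\lambda'$ is the conditional law of $P(X_n)X'^{(n)}$, restricted to $\Omega$.

Apply Lemma 5 to the linear map $\Phi=P(X_n)$, with $\lambda$ the conditional law of $\Phi(X')$ on $\Omega$. After a mass at most $2^{-J}$ is removed from $\lambda'$, the remainder $\lambda'_0$ gives every ball of radius $\rho^N$ a mass at most $C\rho^{(K-\eta')N}$. Consequently,
$$\|\lambda_0'*\psi_{\rho^N}\|_2^2\le\|\lambda_0'*\psi_{\rho^N}\|_1\,\|\lambda_0'*\psi_{\rho^N}\|_\infty\le C\rho^{-\eta'N}.$$

When (a.5) holds, Plancherel's theorem gives $\|\lambda'_0*\lambda''*\psi_{\rho^N}\|_2\le C\rho^{\sigma N/2}$. The measures have uniformly bounded supports and $\psi$ decays rapidly, so the $L^1$ norm obeys the same bound up to $C\rho^N$. Altogether,
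$$\|\mu*\psi_{\rho^{n+N}}\|_1\le C\,(\rho^N+2^{-J}+e^{-cN}+\rho^{\sigma N/2}),$$
which is summable in $J$. QED

## Appendix 4: Proofs of Propositions 2 and 4

### a) Proof of Proposition 2

As $\rho\to1$, $U_\rho\to U_1$, and $\max_{u\in\Delta}|\zeta'u|\ge c|\zeta|$ on $U_\rho$. The $D_h$ remain bounded. The constants in this proof do not depend on $\rho$ or $W$.

By semicontinuity, every hyperplane of $U_\rho$ has rank $K$ for $\rho$ near 1. A subspace $W$ with $r(W)<K$ and codimension $k$ lies in a hyperplane of rank at most $r(W)+k-1$. Hence $r(W)+k\ge K+1$, and it suffices to prove $d(W)>k-1$.

Apply (T) with $S=\{j,j+4,j+8,\dots\}$. Conditionally, $X_j$ is fixed and $\pi_WX^{(j)}$ has variance at most $C/\chi$. Its characteristic function has modulus at most $\exp(-c|\zeta|^2/\chi)$ for $|\zeta|\le c$.

The inequality of Esseen (1968) bounds the probability of a unit ball by $C$ times the integral of this modulus over $|\zeta|\le c$. That probability is thus at most $C\chi^{k/2}$.

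Choose $m$ with $\rho^m\asymp\chi^{1/2}$. Conditionally, $[\pi_WX]_j$ has entropy at least $km\chi-C$, while $[\pi_WX]_{j-m}$ has entropy at most $C$. Thus, unconditionally,
$$H([\pi_WX]_j\mid[\pi_WX]_{j-m})\ge km\chi-C.$$
Summing over multiples $j$ of $m$ gives $d(W)\ge k-C/\log(1/\chi)$. Therefore $\kappa>K$ for $\rho$ near 1. QED

### b) Proof of Proposition 4

Let $\phi$ be an integer polynomial. Reduced modulo $p$, the sum $\sum_{k<n}\rho^{-k}\phi(y_k)$ equals $\phi(y_0)$. Conditioning successively on $y_0,y_1,\dots$ and using stationarity, we obtain
$$H\Big(\sum_{h<n}\rho^h\phi(y_{-h-1})\Big)\ge n\,H(\phi(y_0)\bmod p\mid y_{-1},y_{-2},\dots).\tag{a.6}$$
For $\phi(y)=\alpha_1y+\alpha_2y^2$, the sum on the left is the value of $\alpha_1B_1+\alpha_2B_2$ at $X_n$, up to a function of $(y_0,y_{-n})$.

Apply Lemma 3 to $X$, with $g$ constant. By (a.1), the conditioning on $\mathcal F_0$ can be dropped at a cost $o(n)$. In the coordinates $(A_i,B_1,B_2)$, the values of $X_n$ are bounded rational vectors with a common denominator at most $C^n$. Take $q$ large. There are three cases.

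- If $V=\{0\}$, then $[X_n]_{qn}$ determines $X_n$. By (a.6) with $\phi(y)=y$, $d(\{0\})\ge H_p/\chi$.
- If $\dim V=1$, consider the differences of values of $X_n$ lying within $C\rho^{qn}$ of $V$. Their $2\times2$ minors are $O(\rho^{qn})$, hence zero, so they lie on one rational line. Some form $\alpha_1B_1+\alpha_2B_2$ with coprime integer coefficients vanishes on it. The cube $[\pi_VX_n]_{qn}$ determines the value of this form at $X_n$. By (a.6), $d(\{0\})\ge1+H_p^*/\chi$.
- If $\dim V\ge2$, then $d(\{0\})\ge\dim V+d(V)>2$, by Lemma 1 i) and $\dim U\ge4$.

Finally, apply Lemma 3 to the pair $(B_1,B_2)$ of coordinates of $X$, whose dimension is $d(W_0)$. If $V=\{0\}$, the first argument gives $d(W_0)\ge H_p/\chi$. Otherwise Lemma 1 i) gives $d(W_0)>1$. The result follows from (4.1). QED
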